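# Exact $k$-means++ in Almost Optimal Time via Audited Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means++ seeding of a dataset $\mathcal X$ of $n$ points in $\mathbb R^d$ takes $O(nkd)$ time when implemented directly. Shah, Agrawal and Jaiswal (2025) approximate it in $O(mk^2d\log k)$ time after $\tilde O(\mathrm{nnz}(\mathcal X))$ preprocessing. They incur an additive error that is small only when $m$ exceeds $\beta$, the ratio of the variance to the optimal cost, which can be arbitrarily large. We remove both the error and the dependence on $\beta$, and we separate the factors $k^2$ and $d$. After $\tilde O(\mathrm{nnz}(\mathcal X))$ preprocessing, our algorithm samples *exactly* from the $k$-means++ distribution, for any $k$, in expected time $\tilde O(k^2+k^{1+\kappa}d)$, where $\kappa>0$ is any constant. Without fast matrix multiplication it takes $\tilde O(k^2\sqrt d+kd)$ time. Points can be inserted and deleted in $\tilde O(d)$ time. Under the Orthogonal Vectors hypothesis the exponent of the $k^2$ term is optimal, even for approximate sampling with $\beta=O(1)$.

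## 1 Introduction

In the $k$-means problem we are given $n$ points $\mathcal X\subset\mathbb R^d$ and seek a set $C$ of $k$ centers minimizing

$$\Delta(\mathcal X,C)=\sum_{x\in\mathcal X}\Delta(x,C),\qquad \Delta(x,C)=\min_{c\in C}\|x-c\|^2 .$$

We write $\Delta_k$ for the optimal cost, so $\Delta_1$ is the unnormalized variance of the data.

**$k$-means++ and $D^2$-sampling.** The problem is hard to approximate within some constant factor (Awasthi et al., 2015), and in practice it is handled by local improvement from a good initial solution. The usual initial solution is the $k$-means++ seeding of Arthur and Vassilvitskii (2007). Its first center is uniform in $\mathcal X$. Given the current centers $S$, the next one equals $x$ with probability $\Delta(x,S)/\Delta(\mathcal X,S)$, which is called the $D^2$ distribution. Arthur and Vassilvitskii bounded the expected cost by $8(\ln k+2)\Delta_k$. Reddy (2026) determined the exact worst-case ratio, which is at most $2\ln k+4$.

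**Faster seeding.** Shah, Agrawal and Jaiswal (2025) avoid the $k$ passes over the data by rejection sampling. Their main theorem uses $\tilde O(\mathrm{nnz}(\mathcal X))$ preprocessing and $O(mk^2d\log k)$ time per clustering, and gives

$$\mathbb E[\Delta(\mathcal X,S)]\le 8(\ln k+2)\Delta_k+\frac{6k}{k^{cm/(2\beta)}-1}\,\Delta_1. \tag{1}$$

Here $c$ is a constant and $\beta$ is a quantity with mean $\Delta_1/\Delta_k$. Their exact variant takes $\tilde O(\beta k^2d)$ time. Both bounds deteriorate as the clusters become better separated. We ask what exact seeding costs on an arbitrary dataset.

## 2 Our Results

Throughout, $\epsilon\in(0,1)$ bounds the probability of a slow run, and $\tilde O$ hides factors polynomial in $\log(nd/\epsilon)$. The value of $\epsilon$ never affects the output distribution.

**Exact seeding without a data-dependent parameter.**

**Theorem 2.1 (Main Theorem).** *Fix $\kappa\in(0,1/2]$. For any dataset $\mathcal X$ one can build, in time $\tilde O(\mathrm{nnz}(\mathcal X))$, a data structure on which Algorithm 1 has the following properties for every $k$.*

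1. *The output $S=(c_1,\dots,c_k)$ has exactly the $k$-means++ distribution. In particular,*
$$\mathbb E[\Delta(\mathcal X,S)]\le(2\ln k+4)\,\Delta_k .$$
2. *With probability at least $1-\epsilon$ over the preprocessing and the run, the running time is*
$$\tilde O(k^2+k^{1+\kappa}d).$$
*With schoolbook matrix multiplication it is $\tilde O(k^2\sqrt d+kd)$. For $\epsilon=n^{-2}$ these bounds also hold in expectation.*
3. *A point can be inserted or deleted in worst-case time $\tilde O(d)$, where $n$ is an upper bound on the size of the dataset. Updates may depend on earlier outputs.*

The constant in part 1 is Reddy's, inherited through exactness. The guarantee (1) comes with a fixed time budget, so we record that form too.

**Corollary 2.2.** *For every $m\in\mathbb N$, preprocessing time $m^{O(1)}\tilde O(\mathrm{nnz}(\mathcal X))$ and worst-case clustering time $m^{O(1)}\tilde O(k^2+k^{1+\kappa}d)$ suffice for*
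$$\mathbb E[\Delta(\mathcal X,S)]\le(2\ln k+4)\Delta_k+2^{-m}\Delta_1 .$$
*Here $\tilde O$ hides only powers of $\log(nd)$.*

**Optimality.** Writing down $k$ dense centers takes $kd$ time. For the $k^2$ term we reduce from Orthogonal Vectors (OV): given two sets of $N$ vectors in $\{0,1\}^D$, decide whether a vector of the first is orthogonal to a vector of the second. The OV hypothesis says that no randomized algorithm does this in time $N^{2-\zeta}D^{O(1)}$ for a constant $\zeta>0$ (see Williams, 2005).

**Theorem 2.3.** *Suppose that, on datasets with coordinates in $\{-1,0,1\}$, $n\le202k$ and $\Delta_1/\Delta_k=O(1)$, an algorithm outputs a set of centers within total variation distance $0.9$ of $k$-means++ in total time $k^{2-\zeta}d^{O(1)}$, for some $\zeta\in(0,1)$. Then OV has a randomized algorithm, in the same model of computation, with running time $N^{2-\zeta}(D\log N)^{O(1)}$.*

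### 2.1 Overview of Our Techniques

**Algorithm.** The data structure splits $\mathcal X$ into $\tilde O(k)$ cells $\mathcal X_v$, of sizes $n_v$. It supplies bounds $U_v(S)\ge\Delta(x,S)$ for $x\in\mathcal X_v$ that are always valid. With high probability their total $Z(S)=\sum_v n_vU_v(S)$ is at most $\tau\Delta(\mathcal X,S)$, where $\tau=\tilde O(1)$. Rejection sampling then needs only $\tilde O(k)$ trials. Each trial asks whether $\Delta(x,S)$ exceeds a uniformly random threshold $h$.

> **Algorithm 1: AR-$k$-means++$(\mathcal X,k)$**
>
> 1. Compute the cells (Lemma 4.3) and draw the rotation $\Phi$ (Section 5.1).
> 2. Choose $c_1\in\mathcal X$ uniformly and set $S\gets\{c_1\}$.
> 3. Start an *epoch*: freeze $U_v\gets U_v(S)$ for all cells, and set $Z_0\gets Z(S)$.
> 4. Draw a *trial* $(x,h,\mathcal B)$: choose a cell $v$ with probability $n_vU_v/Z_0$, a uniform $x\in\mathcal X_v$, a uniform $h\in(0,U_v)$, and fresh lists $\mathcal B$ of coordinate blocks (Definition 5.1).
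> 5. If no center of $S$ vetoes the trial (Definition 5.1) and Procedure 2 does not overturn it, add $x$ to $S$. Otherwise reject the trial.
> 6. If $|S|=k$, return $S$. If the last $4\tau L$ trials were all rejected, choose the remaining centers by the standard algorithm and return. ($L$ is defined in Section 3.)
> 7. If $Z(S)\le Z_0/2$, go to step 3. Otherwise go to step 4.

**Proof intuition.** A trial needs distances to relative accuracy $\eta$ only with probability $O(\eta)$. After a random rotation, about $\eta^{-2}$ coordinates give that accuracy, and trials that read the same coordinates can share a matrix product.

The difficulty is to keep the distribution exact. A shared sketch occasionally fails, we know no sufficiently fast way to check it, and one failure can bias many trials together. We use two devices.

- A *multiscale block test* reads a few large blocks of coordinates and many small ones. Its error probability is small for **every** rotation, and different trials use independent randomness. The blocks come from one fixed family, so the work can still be shared.
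- A rarely performed *audit* overturns some correct acceptances. Their probability mass equals that of the false acceptances, so the two cancel exactly.

An unlucky rotation or data structure can therefore slow the algorithm down, but cannot bias it.

### 2.2 Advantages and Limitations

**Data updates.** One structure serves all values of $k$ and supports insertions and deletions. The outputs carry no information about its random choices, which is why updates may be adaptive. No bound depends on the aspect ratio.

**Limitations.** The results are theoretical and use exact real arithmetic. The logarithmic factors are large. When $\beta$ and $d$ are both very small, the time bound accompanying (1) is better by such factors.

### 2.3 Comparison with Related Work

**MCMC and rejection sampling.** The closest work is Shah, Agrawal and Jaiswal (2025), whose framework of preprocessing followed by rejection sampling we follow. It builds on the Markov chain sampler of Bachem et al. (2016). The additive errors of these methods reflect a real obstacle: Shah (2026) shows that closeness in total variation in every round implies no finite approximation ratio.

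**Trees and approximate nearest neighbors.** Cohen-Addad et al. (2020) introduced proposals from several random trees, corrected by rejection, and our proposal distribution descends from theirs. They and Shah, Agrawal and Jaiswal (2026) obtain subquadratic dependence on $k$ through approximate nearest neighbors. This changes the distribution and loses a constant factor in the guarantee. Under the OV hypothesis, Theorem 2.3 shows that some change of distribution is unavoidable.

**Other fast algorithms.** Projections and coresets give $O(\log k)$ approximations without $\beta$ (Charikar et al., 2023; Draganov et al., 2024). Large constant ratios are attainable in almost linear time (Dupré la Tour and Saulpic, 2024) and dynamically (Bhattacharya et al., 2025). These algorithms do not sample from the $k$-means++ distribution.

| Approach | Time | Additive error | Distribution |
|---|---|---|---|
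| Arthur and Vassilvitskii (2007) | $O(nkd)$ | none | exact |
| Bachem et al. (2016) | $\tilde O(nd+mk^2d)$ | $O(\Delta_1/m)$ | approximate |
| Shah et al. (2025), Theorem 2.1 | $\tilde O(\mathrm{nnz}+mk^2d)$ | see (1) | approximate |
| Shah et al. (2025), Theorem 2.2 | $\tilde O(\mathrm{nnz}+\beta k^2d)$ | none | exact |
| Shah et al. (2026) | $\tilde O(nd+\varrho^{-1}\beta d(k\log\eta)^{1+\varrho})$ | none | different, ratio $O(\varrho^{-2}\log k)$ |
| **This paper** | $\tilde O(\mathrm{nnz}+k^2+k^{1+\kappa}d)$ | none | exact |

*Table 1. Here $\varrho\in(0,1)$ is a parameter and $\eta$ is the aspect ratio of the centers.*

**Borrowed tools.** Our random orders resemble the quadtree orders of Chan et al. (2020), and their analysis uses rings around optimal centers as in Chen (2009). The rotation is that of Ailon and Chazelle (2009). Refining an estimate until it clears a threshold appears, with nonzero error, in Bardenet et al. (2014) and Gao and Long (2023). Producing an exact coin from noisy samples is the Bernoulli factory problem (Nacu and Peres, 2005), and rare expensive corrections appear in Göbel et al. (2024). The audit uses the counting trick of Karp and Luby (1983), and our batches follow the binary scheme of Bentley and Saxe (1980).

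## 3 Preliminaries

Datasets are multisets with at least $k\ge2$ distinct points, stored as sorted lists of nonzero coordinates. The total number of nonzero coordinates, counting at least one per point, is $\mathrm{nnz}(\mathcal X)$. Arithmetic, square roots and comparisons on reals take unit time, as does drawing a uniform, exponential or Gaussian variable. Set

$$L=\lceil\log_2(nd/\epsilon)\rceil+5,\qquad \delta=2^{-L}.$$

If $Y$ is a sum of independent indicators with $\mathbb EY\le\mu$, then $\mathbb Ee^Y\le e^{2\mu}$, so

$$\Pr[Y\ge2\mu+\lambda]\le e^{-\lambda}. \tag{2}$$

We use two recent results.

**Fact 3.1** (Reddy, 2026, Corollary 1.2, with Lemma 3.1 there for repeated points). *The expected cost of $k$-means++ is at most $(2\ln k+4)\Delta_k$.*

**Fact 3.2** (Uznański, 2026; see Theorem 1.2 of Amanov et al., 2026). *For $c\in[1/2,1]$, the exponent of multiplying a $y^c\times y$ matrix by a $y\times y$ matrix over $\mathbb R$ is at most $(1+2c)^2/(4c)$.*

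At $c=1/2+\kappa$ this bound is $2+2\kappa^2/(1+2\kappa)<2+\kappa$. Hence

$$\text{a }\lceil y^{1/2+\kappa}\rceil\times y\text{ by }y\times y\text{ product takes }O(y^{2+\kappa})\text{ time.} \tag{3}$$

The exactness proof and the schoolbook time bound use neither fact.

## 4 Rejection Sampling via a Preprocessed Data Structure

### 4.1 A Random Order

Let $D=4L$ and draw independent standard Gaussian vectors $g_1,\dots,g_D\in\mathbb R^d$. For each $j$, sort the distinct values $\langle g_j,x\rangle$, $x\in\mathcal X$. Each gap between consecutive values is a *cut*, which splits $\mathcal X$ into a lower and an upper side. Give each cut an independent exponential *label* whose rate is the length of its gap.

List all cuts by increasing label, and order the points lexicographically by their sides. Order identical points by index. Let $t(x,y)$ be the smallest label of a cut separating $x$ and $y$, or $\infty$ if they coincide. Given the $g_j$, it is exponential with rate $\sum_j|\langle g_j,x-y\rangle|$.

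The cuts with label at most $\sigma$ split $\mathcal X$ into *$\sigma$-classes*, each of which is an interval of the order. Also, $t(x',y')\ge t(x,y)$ whenever $x',y'$ lie in the interval from $x$ to $y$.

**Lemma 4.1.**

1. *With probability at least $1-n^22^{-D}$, all pairs satisfy $\|x-y\|\le2/t(x,y)$.*
2. *For fixed $x\ne y$, $\Pr[t(x,y)>1/(2D\|x-y\|)]\ge1/2$.*
3. *If a fixed set $P\subseteq\mathcal X$ lies in a ball of radius $r>0$ and $\sigma=1/(D^2r)$, then the expected number of $\sigma$-classes meeting $P$ is at most $e$.*

*Proof.* Let $g$ be a standard normal variable. For (1), if $x\neq y$ then
$$\Pr[t(x,y)>2/\|x-y\|]=(\mathbb Ee^{-2|g|})^D\le2^{-D},$$
because the density of $|g|$ is at most $1$. Take a union bound. For (2), the complementary event has probability at most $D\,\mathbb E|g|/(2D)\le1/2$.

For (3), let $Y_j$ count the cuts in direction $j$ that split $P$ and have label at most $\sigma$. The projection of $P$ on $g_j$ has expected width at most $2r\sqrt{2\ln n}\le Dr$. So $\mathbb EY_j\le\sigma Dr=1/D$. At most $\prod_j(1+Y_j)$ classes meet $P$. By independence this product has mean at most $(1+1/D)^D\le e$. ∎

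### 4.2 Distances and Cells

Store the order in the leaves of an AVL tree, whose height is at most $H=2L$. A node $v$ has a set of leaves $\mathcal X_v$, of size $n_v$, with first leaf $b_v$. Each leaf stores the Euclidean distance to its successor. Put $r_v=0$ at a leaf. At a node with left and right children $v_0,v_1$, put

$$r_v=\max\{r_{v_0},\ \|b_v-b_{v_1}\|+r_{v_1}\}.$$

Induction on height gives

$$\max_{x\in\mathcal X_v}\|x-b_v\|\le r_v\le H\operatorname{diam}(\mathcal X_v). \tag{4}$$

The *weight* of $v$ is $w_v=n_vr_v^2$. It is at least the weight of either child. The data structure consists of $D$ such trees, built from independent orders.

**Lemma 4.2.** *The structure can be built in $\tilde O(\mathrm{nnz}(\mathcal X))$ time and updated in $\tilde O(d)$ time. After any fixed sequence of updates, its orders have the distribution of Section 4.1.*

*Proof.* Generate Gaussian coordinates on first use. Keep each direction's values, with multiplicities, in a balanced tree supporting range minima of labels. Two points can then be compared with $D$ range queries. Each point takes part in $O(H)$ distance computations per tree. This gives the construction time.

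When an insertion splits a gap with label $t$, one part, chosen with probability proportional to its length, inherits $t$. The other receives $t$ plus a fresh exponential variable whose rate is its own length. By memorylessness, the two labels are independent exponentials with the correct rates. A new outer gap gets a fresh label. A deletion that removes a value either discards an outer gap or merges two gaps and keeps the smaller label.

These operations preserve the order of all other points. Each AVL tree therefore changes at $O(H)$ nodes, at a cost of $O(d)$ each. ∎

**Lemma 4.3.** *There are integers $\Lambda=O(L^3)$ and $\gamma=O(L^7)$ for which the following holds. The structure computes a number $\mathrm{est}(x,y)\ge\|x-y\|$ in $\tilde O(1)$ time for any $x,y\in\mathcal X$. For any $k$, it computes in $\tilde O(k)$ time a set $\mathcal V$ of $\tilde O(k)$ nodes, called cells, whose sets $\mathcal X_v$ partition $\mathcal X$. With probability at least $1-\delta$ the structure is* good, *meaning that for all $x,y$ and all $k$,*

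$$\mathrm{est}(x,y)\le\Lambda\|x-y\|\qquad\text{and}\qquad\sum_{v\in\mathcal V}w_v\le\gamma\Delta_k .$$

*Proof.* **Distances.** In each tree, partition the interval from $x$ to $y$ into the leaf sets of at most $2H$ nodes. Add their values $r_v$ and the distances from the last leaf of each node to the first leaf of the next. By (4), the sum is at least $\|x-y\|$ and at most $2H(H+1)$ times the diameter of the interval. Let $\mathrm{est}(x,y)$ be the smallest sum over the trees.

Assume from now on that the event of Lemma 4.1(1) holds in every tree. Each such interval then has diameter at most $2/t(x,y)$. By Lemma 4.1(2), except with probability $n^22^{-D}$, every pair has a tree in which this is at most $4D\|x-y\|$. Take $\Lambda=8DH(H+1)$.

**Cells.** Let $M=12kLH$. In each tree, start from the root and replace a node of largest weight by its two children. Do this $2M$ times, stopping early if all weights are zero. Among the $D$ resulting partitions, return one of least total weight.

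For the analysis, suppose first that $\Delta_k>0$. Fix optimal centers $C^*$ and let $\rho^2=\Delta_k/n$. Assign each point the least integer $j\ge0$ with $\Delta(x,C^*)\le4^j\rho^2$. Then $j<L$, and

$$4^j\rho^2\le4\Delta(x,C^*)+\rho^2. \tag{5}$$

Group the points by their optimal center and their value of $j$. For each group, *mark* the $\sigma$-classes that meet it, where $\sigma=1/(D^22^j\rho)$. These classes have diameter at most $2D^22^j\rho$. By Lemma 4.1(3) and Markov's inequality, each tree has at most $6kL$ marked classes with probability at least $1/2$. So, except with probability $n2^{-D}$, there is such a tree for every $k$. Fix it.

Call a node *crossing* if it meets some marked class without being contained in it. Such a node contains two consecutive leaves on opposite sides of an end of that class. Hence there are at most $2H\cdot6kL=M$ crossing nodes.

A non-crossing node is contained in the marked class of each of its points. By (4) and (5), any family of disjoint non-crossing nodes therefore has total weight at most
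$$W_0=20H^2D^4\Delta_k .$$
If $\Delta_k=0$, mark instead the at most $k$ intervals of identical points. The same two conclusions hold.

Let $w^*$ be the largest weight in the final partition of this tree, and suppose $w^*>0$. Then $2M$ nodes were split, all of weight at least $w^*$, and at least $M$ of them are non-crossing. Nodes of equal depth are disjoint, so $Mw^*\le HW_0$. The final weight is at most $(2M+1)w^*\le3HW_0$. Take $\gamma=60H^3D^4$.

The total failure probability is at most $(D+2)n^22^{-D}\le\delta$. ∎

### 4.3 The Proposal Distribution

For $v\in\mathcal V$ and nonempty $S\subseteq\mathcal X$, define

$$U_v(S)=\Big(r_v+\min_{c\in S}\mathrm{est}(b_v,c)\Big)^2,\qquad Z(S)=\sum_{v\in\mathcal V}n_vU_v(S),\qquad \tau=10\Lambda^2\gamma .$$

These values can be updated in $\tilde O(k)$ time when a center is added.

**Lemma 4.4.** *Always $\Delta(x,S)\le U_v(S)$ for $x\in\mathcal X_v$. If the structure is good and $|S|\le k$, then $Z(S)\le\tau\Delta(\mathcal X,S)$.*

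*Proof.* The first claim follows from (4) and the triangle inequality. For a good structure and $x\in\mathcal X_v$,
$$U_v(S)\le\big(r_v+\Lambda(r_v+\sqrt{\Delta(x,S)})\big)^2\le\Lambda^2\big(2\Delta(x,S)+8r_v^2\big).$$
Sum over $x$ and use $\sum_vw_v\le\gamma\Delta_k\le\gamma\Delta(\mathcal X,S)$. ∎

## 5 Analysis of AR-$k$-means++

### 5.1 Some Lemmas on the Block Test

Let $K=\Theta(L^2)$ be a power of two, with a sufficiently large implied constant. Pad the vectors with zeros so that $d=K^24^J$, with $J\ge3$ as small as possible. Then $J\le L$, and $d$ grows by a factor $\tilde O(1)$.

The orthogonal map $\Phi$ multiplies the coordinates by independent random signs, applies the normalized Hadamard transform, and permutes the coordinates uniformly at random. It takes $\tilde O(d)$ time per vector. We apply it only to $c_1$ and to the points of trials.

For $0\le j\le J$, split the coordinates into consecutive *blocks of order $j$*, each of size $K^24^j$. For a vector $z$ and a block $B$, let

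$$z[B]=\frac d{|B|}\sum_{i\in B}z_i^2 .$$

Put $\theta_\ell=1-3\cdot2^{-\ell}$.

**Definition 5.1.** The lists of a trial are $\mathcal B=(\mathcal B_3,\dots,\mathcal B_J)$. For each $1\le j\le\ell$, the list $\mathcal B_\ell$ contains $3L2^{\ell-j}$ uniformly random blocks of order $j$. All choices are independent.

Consider a trial $(x,h,\mathcal B)$ and a center $c$, and let $z=\Phi(x-c)$. A block $B$ of order $j\le\ell$ is *heavy at level $\ell$* if
$$\theta_\ell\, z[B]\ge(1-2^{-j})h .$$
The center *passes level $\ell$* if every block in $\mathcal B_\ell$ is heavy at that level. It *vetoes* the trial if $\|x-c\|^2\le h$ and it passes no level.

Passing a level is evidence that $c$ is far from $x$. The blocks of $\mathcal B_\ell$ have total size $O(LK^24^\ell)$. So for one trial and one center, level 3 can be evaluated directly in $\tilde O(1)$ time, and the veto in $\tilde O(d)$ time.

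The next lemma assumes nothing about how the mass of $z$ is spread over its coordinates.

**Lemma 5.2.** *Fix any $z$ and $h>0$ with $\|z\|^2\le h$. Let $\pi_\ell$ be the probability, over $\mathcal B_\ell$, of passing level $\ell$. Then*
$$\sum_{\ell=3}^J\pi_\ell\le\delta\,\big(\|z\|^2/h\big)^2 .$$

*Proof.* Fix $\ell$, and let $\phi_j$ be the fraction of order-$j$ blocks that are not heavy at level $\ell$. Then

$$\pi_\ell=\prod_{j=1}^{\ell}(1-\phi_j)^{3L2^{\ell-j}}. \tag{6}$$

Start from the blocks of order $\ell$, and repeatedly split every block that is not heavy into its four children. Blocks of order $0$ are always heavy, so this ends in a partition into heavy blocks. Let $\lambda_j$ be the fraction of coordinates covered by its blocks of order $j$. For $j<\ell$, the parents of these blocks are not heavy, so $\lambda_j\le\phi_{j+1}$.

The size-weighted average of $z[B]$ over any partition is $\|z\|^2$. Therefore

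$$\theta_\ell h\ge\theta_\ell\|z\|^2\ge h\sum_{j=0}^\ell\lambda_j(1-2^{-j})\ge h\Big(1-2^{-\ell}-2\sum_{j=1}^\ell2^{-j}\phi_j\Big).$$

Rearranging gives $\sum_{j=1}^\ell2^{\ell-j}\phi_j\ge1$.

A heavy block of order $\ell$ has $z[B]\ge h$, so Markov's inequality gives $1-\phi_\ell\le\|z\|^2/h$. Apply $1-\phi_j\le e^{-\phi_j}$ to two thirds of each exponent in (6), and keep two of the remaining factors $1-\phi_\ell$. This yields $\pi_\ell\le e^{-2L}(\|z\|^2/h)^2$. Finally, $Je^{-2L}\le\delta$. ∎

The randomness of $\Phi$ matters only for speed. Call $\Phi$ *mixing* if, for every $z=\Phi(x-y)$ with $x,y\in\mathcal X$, every $j$, and every block $B$ of order $j$,
$$\big|z[B]-\|z\|^2\big|\le2^{-j}\|z\|^2 .$$

**Lemma 5.3.** *$\Phi$ is mixing with probability at least $1-\delta$. In that case, for every trial and every center $c$:*

1. *if $\theta_\ell\|x-c\|^2\ge h$, then $c$ passes level $\ell$;*
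2. *if $\|x-c\|^2\le h$, then $c$ passes no level, and so vetoes the trial.*

*Proof.* Fix $x\ne y$. Hoeffding's inequality for the signs gives
$$\Pr\big[dz_i^2>\sqrt K\,\|z\|^2\big]\le2e^{-\sqrt K/2}$$
for each coordinate. Suppose no coordinate is this large. Over the permutation, $z[B]/\|z\|^2$ is the average of $K^24^j$ samples without replacement from a population in $[0,\sqrt K]$ with mean $1$. By Hoeffding (1963), it deviates from $1$ by more than $2^{-j}$ with probability at most $2e^{-2K}$. There are fewer than $2d$ blocks, so the total failure probability is at most $3n^2de^{-\sqrt K/2}\le\delta$.

Claim (1) follows from $z[B]\ge(1-2^{-j})\|z\|^2$. For (2), no block of order $\ell$ is heavy at level $\ell$, because

$$\theta_\ell(1+2^{-\ell})<1-2^{-\ell}. \tag{7}$$

∎

### 5.2 The Audit

The following procedure is applied to a trial that has not been vetoed. Here $U$ is the frozen bound of the trial's cell.

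> **Procedure 2: Audit$(x,h,U,S)$**
>
> 1. With probability $1-\delta$, keep the trial and stop.
> 2. Compute $p=\Delta(x,S)$, a nearest center $c^*$, and $h'=p^2/h$. Unless $p<h'<U$, keep the trial and stop.
> 3. Use (6) to compute the probabilities $\pi_\ell$ for $z=\Phi(x-c^*)$ and threshold $h'$.
> 4. Select level $\ell$ with probability $\pi_\ell(h'/p)^2/\delta$. With the remaining probability, keep the trial and stop.
> 5. Draw fresh lists $\mathcal B'$, conditioned on $c^*$ passing level $\ell$ at threshold $h'$.
> 6. Overturn the trial if, for $(x,h',\mathcal B')$, no center vetoes and $\ell$ is the lowest level that $c^*$ passes. Otherwise keep it.

By Lemma 5.2, the probabilities in step 4 sum to at most $1$. In step 5, each block of $\mathcal B'_\ell$ is drawn uniformly from the heavy blocks of its order, and the other lists are drawn as usual. Steps 2–6 take $\tilde O(kd)$ time.

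**Lemma 5.4.** *Fix any $\Phi$, $S$, $x$ and $U>0$ with $p=\Delta(x,S)\le U$. A trial with point $x$ and threshold uniform in $(0,U)$ is accepted with probability exactly $p/U$.*

*Proof.* Let $f(h)$ be the probability, over $\mathcal B$, that no center vetoes $(x,h,\mathcal B)$. If $p=0$, then $f=0$ by Lemma 5.2, and we are done. Otherwise $f(h)=1$ for $h<p$, so

$$\Pr[\text{no veto}]=\frac pU+\frac1U\int_p^Uf(h)\,dh. \tag{8}$$

A trial can be overturned only if $p^2/U<h<p$, and such a trial is never vetoed. Fix such an $h$. Since $p<h'$, the triple $(x,h',\mathcal B')$ escapes the veto of $c^*$ only if $c^*$ passes some level. Splitting according to the lowest such level gives

$$f(h')=\sum_\ell\pi_\ell\,\Pr\big[\text{no veto, and }\ell\text{ is the lowest level }c^*\text{ passes}\ \big|\ c^*\text{ passes }\ell\big],$$

where terms with $\pi_\ell=0$ are omitted. So the trial is overturned with probability
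$$\delta\cdot f(h')\,(h'/p)^2/\delta=f(p^2/h)\,p^2/h^2 .$$
Substituting $h'=p^2/h$,

$$\Pr[\text{overturned}]=\frac1U\int_{p^2/U}^pf\Big(\frac{p^2}h\Big)\frac{p^2}{h^2}\,dh=\frac1U\int_p^Uf(h')\,dh' .$$

Subtracting this from (8) leaves $p/U$. ∎

### 5.3 Evaluating Vetoes in Batches

Given a list $T$ of $t$ trials and a nonempty set $A$ of centers, the next procedure decides which trials are vetoed by a center of $A$.

> **Procedure 3: Filter$(T,A)$**
>
> 1. Evaluate level 3 directly for every trial and center. Let $A'$ consist of the centers that fail it for at least one trial. Declare all trials *open*.
> 2. For $\ell=3,\dots,J$, compute $z[B]$ for every open trial, every $B\in\mathcal B_\ell$ and every $c\in A'$. Then, for each open trial:
>    - If every $c\in A'$ passes level $\ell$, or if $\ell=J$ and every $c\in A'$ has $\|x-c\|^2>h$, close the trial as not vetoed.
>    - Otherwise take the first block $B$ of order $\ell$ in $\mathcal B_\ell$, and a center $c\in A'$ minimizing $z[B]$. Evaluate its veto directly. If it vetoes, close the trial as vetoed.
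> 3. Evaluate any trial that is still open directly against all of $A'$.

The exact distances are available at level $J$, since the only block of order $J$ contains all coordinates. The answers are correct for every $\Phi$, because a center that passes a level, or has $\|x-c\|^2>h$, does not veto.

**Lemma 5.5.** *Suppose $\Phi$ is mixing, $A$ is fixed, and the trials are drawn independently as in Algorithm 1. Let $s=t+|A'|$. For any constant $C$, except with probability $Je^{-CL}$, Filter takes time*
$$\tilde O\big(t|A|+s^2+s^{1+\kappa}d\big).$$
*With schoolbook multiplication the bound is $\tilde O(t|A|+s^2\sqrt d+sd)$. On every input, Filter takes $\tilde O((t+|A|)^2d)$ time.*

*Proof.* **Few trials stay open.** Suppose a trial is open after level $\ell$, and put $p=\Delta(x,A)$. We claim that
$$\theta_\ell\, p<h<p/\theta_\ell .$$
Some center failed level $\ell$, so Lemma 5.3(1) gives the first inequality. Suppose $h\ge p/\theta_\ell$. Then a nearest center of $A$ lies in $A'$, by Lemma 5.3(2). By mixing and (7), the selected center $c$ satisfies
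$$\|x-c\|^2\le\frac{1+2^{-\ell}}{1-2^{-\ell}}\,p\le p/\theta_\ell\le h .$$
It therefore vetoes and closes the trial, a contradiction.

Given $x$, the threshold is uniform on an interval starting at $0$. So it satisfies the claim with probability at most $1-\theta_\ell^2\le6\cdot2^{-\ell}$, independently across trials. By (2), except with probability $Je^{-CL}$, only $O(t2^{-\ell}+L)$ trials enter each level $\ell$. At level $J$ the selected center is a nearest one in $A'$, so no trial reaches step 3.

**The matrix products.** Fix a level $\ell$ and an order $j\le\ell$, and let $m=K^24^j$ be the block size. A *request* is an open trial together with one of the order-$j$ blocks in its list $\mathcal B_\ell$. The number of requests is

$$R=3L2^{\ell-j}\cdot O(t2^{-\ell}+L)=\tilde O\big(s/\sqrt m+d/m\big), \tag{9}$$

where we used $2^{\ell-j}\le4^{J-j}=d/m$.

The squared norms of all blocks of all $s$ vectors take $\tilde O(sd)$ time. It remains to compute, for each request $(x,B)$ and each $c\in A'$, the inner product of $\Phi x$ and $\Phi c$ restricted to $B$.

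Let $y=\min(m,s)$. Sort the requests by block, and split those for each block into groups of at most $\lceil y^{1/2+\kappa}\rceil$. There are at most $R/y^{1/2+\kappa}+d/m$ groups. Each group is multiplied by a matrix with $m$ rows and at most $s$ columns. Cutting that matrix into $O(ms/y^2)$ square tiles and using (3), one group costs $O(msy^\kappa)$. The total is

$$O\big(Rms/\sqrt y+dsy^\kappa\big)=\tilde O\big(s^2\sqrt{m/y}+s^{1+\kappa}d\big).$$

The first term is $s^2$ if $m\le s$. Otherwise it is $s^{3/2}\sqrt m\le sd$. Schoolbook multiplication costs $O(Rms)=\tilde O(s^2\sqrt d+sd)$ by (9).

There are at most $L^2$ pairs $(\ell,j)$. Step 1 costs $\tilde O(t|A|)$, and the direct evaluations in step 2 cost $\tilde O(td)$. This proves the first two bounds. For the last bound, $Rm=\tilde O(td)$ always holds, and step 3 costs $\tilde O(t|A|d)$. ∎

**The schedule.** Number the trials of an epoch $1,2,\dots$, and let $S_0$ be the set of centers at its start. The proposal distribution is frozen, so the trials are independent and may be generated ahead of time. We use the following calls.

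- Before deciding trial 1, filter it against $S_0$.
- If the epoch continues after trial $i$, let $q$ be the largest power of two dividing $i$. Filter trials $i+1,\dots,i+q$ against the centers accepted in trials $i-q+1,\dots,i$. If $i=q$, include $S_0$ among these centers.

Calls with no centers are skipped. Trial $i'>1$ is filtered at exactly those $i>0$ obtained from $i'-1$ by zeroing a possibly empty suffix of its binary expansion. The corresponding intervals $(i-q,i]$ partition $\{1,\dots,i'-1\}$, and the first has $i=q$. So each trial has been filtered against all current centers when its turn comes. Trials that are undecided at the end of an epoch are discarded.

Step 6 of Algorithm 1 ensures that at most $N=4\tau Lk=\tilde O(k)$ trials are decided. At most $2N$ are generated. There may be as many as $k-1$ epochs, so we must show that the centers of $S_0$ do not enter the matrix products too often.

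**Lemma 5.6.** *The sum of $t$ over all calls to Filter is $\tilde O(k)$. If $\Phi$ is mixing, then with probability at least $1-\delta$ the sum of $s$ is also $\tilde O(k)$.*

*Proof.* In an epoch that decides $i$ trials, the calls with a given value of $q$ contain $O(i)$ trials in total. This proves the first claim. Each call contains at most $t$ centers accepted during its own epoch, so it remains to count the centers of $S_0$ in the sets $A'$.

Let $h_c$ be the threshold of the trial that produced the center $c$, with $h_{c_1}=\infty$. In an epoch with frozen total $Z_0$, call $c\in S_0$ *old* if $h_c\ge8Z_0$, and *young* otherwise.

By Lemma 5.3(2), each accepted center $c$ has squared distance more than $h_c$ from all earlier centers. So any two old centers have squared distance more than $8Z_0$. By Lemma 5.3(1), a center that fails level 3 for a trial has $\|x-c\|^2<2h\le2Z_0$. By the triangle inequality, each trial therefore brings at most one old center into $A'$.

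For any $\xi>0$, a trial has $h\le\xi Z_0$ with probability at most
$$\sum_{v:\,U_v>0}\frac{n_vU_v}{Z_0}\cdot\frac{\xi Z_0}{U_v}\le n\xi .$$
Take $\xi=\delta/(nN)$. With probability at least $1-\delta$, every decided trial has $h>\xi Z_0$ for the $Z_0$ of its own epoch. Since $Z_0$ at least halves between epochs, each center is then young in at most $\log_2(8/\xi)=O(L)$ epochs. Only $O(L)$ calls per epoch involve $S_0$, so young centers contribute $O(kL^2)$ in total. ∎

### 5.4 Main Analysis

**Proof of Theorem 2.1.** The preprocessing and update times are given by Lemma 4.2.

*Distribution.* Fix any outcome of the data structure and of $\Phi$. Filter always returns the true vetoes, so no decision depends on trials generated ahead of time. Condition on all decided trials and their audits. The next trial is then a fresh draw from the frozen proposal distribution.

The frozen bounds remain valid, since $\Delta(x,S)\le\Delta(x,S_0)\le U_v$ for $x\in\mathcal X_v$. If $U_v>0$, then by Lemma 5.4 the next trial adds $x\in\mathcal X_v$ with probability

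$$\frac{n_vU_v}{Z_0}\cdot\frac1{n_v}\cdot\frac{\Delta(x,S)}{U_v}=\frac{\Delta(x,S)}{Z_0}. \tag{10}$$

If $U_v=0$, this probability and $\Delta(x,S)$ are both zero. So, whichever trial supplies the next center, that center has the $D^2$ distribution. The same holds for the fallback in step 6, whose use is determined by earlier trials. The output is therefore exactly $k$-means++, and Fact 3.1 bounds its cost.

*Time.* Except with probability $2\delta$, the structure is good and $\Phi$ is mixing. Assume both.

During an epoch $Z(S)>Z_0/2$. By (10) and Lemma 4.4, each trial is accepted with probability at least $1/(2\tau)$. So the fallback is used with probability at most $ke^{-2L}\le\delta$.

By Lemma 5.3(2), every $\pi_\ell$ in an audit is zero, so no trial is overturned. Audit is thus called fewer than $k$ times. Except with probability $k\delta$, it always stops at step 1.

Whether a call to Filter is made, and its set $A$, are determined by the decided trials and their audits. Its list $T$ is independent of these, so Lemma 5.5 applies. For a large enough $C$, its bound holds for all $\tilde O(k)$ calls except with probability $\delta$. By Lemma 5.6, except with a further probability $\delta$, the calls take total time

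$$\tilde O\Big(k\sum t+\Big(\sum s\Big)^2+\Big(\sum s\Big)^{1+\kappa}d\Big)=\tilde O(k^2+k^{1+\kappa}d).$$

With schoolbook multiplication the total is $\tilde O(k^2\sqrt d+kd)$. Generating trials and maintaining $Z(S)$ take $\tilde O(k^2+kd)$ time. The total failure probability is at most $(k+5)\delta\le\epsilon$.

Every run takes $\tilde O(k^3d+nkd)$ time, by the last bound of Lemma 5.5 and the costs of the audits and the fallback. For $\epsilon=n^{-2}$, slow runs therefore add $\tilde O(kd)$ to the expectation.

*Adaptive updates.* The output distribution is the same for every outcome of the structure's random choices. By induction, a sequence of updates and queries chosen from earlier outputs is independent of those choices. We may condition on this sequence and apply Lemma 4.2. ∎

**Proof of Corollary 2.2.** Take $\epsilon=2^{-m}/(n+1)$. If the algorithm exceeds its time bound, stop it and complete $S$ arbitrarily. With $\mu$ the centroid of $\mathcal X$, a stopped run has cost at most
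$$\Delta(\mathcal X,\{c_1\})=\Delta_1+n\|c_1-\mu\|^2\le(n+1)\Delta_1 .$$
Stopping therefore adds at most $2^{-m}\Delta_1$ to the expected cost. ∎

## 6 A Conditional Lower Bound

The notation of this section is independent of Sections 4 and 5.

**Proof of Theorem 2.3.** Let $P,Q\subseteq\{0,1\}^D$ be an OV instance with $N$ vectors in each set. For a large integer constant $C\ge8$, put

$$R=C(D+\lceil\log_2N\rceil),\qquad\xi=\frac1{100R},\qquad T=2\big\lceil\xi^{-2}\ln(200N)\big\rceil,\qquad w=100T .$$

For $b\in Q$ and $1\le i\le T$, draw a uniform $\sigma_{b,i}\in\{-1,1\}^R$. Except with probability $(NT)^2e^{-R/32}\le0.01$, all pairwise inner products of these vectors are at most $R/4$. Assume this.

*The dataset.* It lies in $\mathbb R^{3D+R}$ and consists of $w$ copies of each $p_a$, $a\in P$, and one copy of each $q_{b,i}$, where

$$p_a=(a,\ \mathbf 1-a,\ 0,\ 0),\qquad q_{b,i}=(-b,\ 0,\ \mathbf 1-b,\ \sigma_{b,i}).$$

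For distinct points,

$$\|p_a-p_{a'}\|^2\ge2,\qquad\|p_a-q_{b,i}\|^2=R+2D+2\langle a,b\rangle\in[R,1.5R],\qquad\|q_{b,i}-q_{b',i'}\|^2\ge1.5R .$$

Let $k=N+NT/2$, so $n=101NT\le202k$. Using any $p_a$ as a center shows $\Delta_1\le1.5Rn$. A cluster containing $u$ of the points $q_{b,i}$ costs at least $0.75R(u-1)$, so $\Delta_k\ge0.75R(NT-k)$. Thus $\Delta_1/\Delta_k=O(1)$.

Let $\rho_b=R+2D+2\min_{a\in P}\langle a,b\rangle$. We show that a group $\{q_{b,i}\}_{i\le T}$ receiving the most centers is likely to minimize $\rho_b$.

*Continuous time.* Give every point $x$ an independent exponential variable $E_x$ of rate $1$. After choosing the first center, select $x$ when $\int_0^t\Delta(x,S_u)\,du$ reaches $E_x$, where $S_u$ is the set of centers at time $u$. By memorylessness, the order of selection has the $k$-means++ distribution.

Put $t_0=\ln(100N)/(2w)$, so that $1.5Rt_0\le\xi$. Each of the following events fails with probability at most $0.01$.

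- The first center is some $p_a$.
- Every $p_a$ has a copy with $E_x\le2t_0$. Then every location $p_a$ holds a center by time $t_0$.
- For every $b$, the empirical distribution function of the $T$ variables $E_{q_{b,i}}$ is uniformly within $\xi$ of $u\mapsto1-e^{-u}$. Here we use the Dvoretzky–Kiefer–Wolfowitz bound $2e^{-2T\xi^2}$ for each $b$ (Massart, 1990).

Assume all three. The cost of an unselected $q_{b,i}$ always lies in $[\rho_b,1.5R]$, and it equals $\rho_b$ after time $t_0$. So this point is selected by time $t$ if its variable is at most $\rho_bt$, and only if it is at most $\rho_bt+\xi$. The selected fraction of group $b$ at time $t$ is therefore within $2\xi$ of $1-e^{-\rho_bt}$.

At time $t_0$ all these fractions are at most $3\xi$. Hence the $k$-th center arrives at a time $t^*>t_0$, when the fractions average exactly $1/2$. Since $R\le\rho_b\le1.5R$, this forces $0.4\le Rt^*\le0.8$. If $\rho_{b'}>\rho_b$, then $\rho_{b'}\ge\rho_b+2$, and

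$$e^{-\rho_bt^*}-e^{-\rho_{b'}t^*}\ge2t^*e^{-1.5Rt^*}\ge\frac{0.8\,e^{-1.2}}R>4\xi .$$

So every group with the most centers minimizes $\rho_b$.

*The OV algorithm.* Run the assumed sampler, take a group $b$ with the most centers, and test $b$ against all of $P$. If an orthogonal pair exists, this finds one with probability at least $0.99(0.97-0.9)$. It never reports a false pair, so constantly many repetitions suffice. Since $k=N(D\log N)^{O(1)}$ and $d=O(D+\log N)$, the running time is as claimed. ∎

## 7 Conclusion

After nearly linear preprocessing, $k$-means++ can be sampled exactly on every dataset in $\tilde O(k^2+k^{1+\kappa}d)$ time. Neither an additive error nor a dependence on $\Delta_1/\Delta_k$ is needed. Under the OV hypothesis this is optimal up to the factor $k^\kappa$ and logarithms, when the centers must be written out. It remains open whether $d$ can be replaced by the number of nonzero coordinates per point, and whether the logarithmic factors can be reduced enough for practical use.
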